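\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\pdc}{\textsc{PD-Committee}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Proportionality Degree Remains Hard in One-Dimensional Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee has proportionality degree $f$ if the members of each
$\ell$-cohesive group of voters approve, on average, at least $f(\ell)$
winners. Deciding whether such a committee exists is known to be hard
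for unrestricted elections. We prove that it is $\np$-complete for
$f(\ell)=\ell$ even in elections that are candidate interval and voter
interval at once, which answers a question of Janeczko and Faliszewski.
For candidate interval elections we obtain two sharp results. First, the
problem is $\np$-hard for every fixed $f$ that exceeds $\ell-1$ at some
$\ell$, whereas for the other functions it is known to be trivial.
Second, every attainable degree can be reached in polynomial time up to
an additive loss of $1$, and no smaller constant loss is possible unless
$\p=\np$. For voter interval elections we give an exact polynomial-time
algorithm for the case $f\le1$.
\end{abstract}

\section{Introduction}

Suppose that a town is to place $k$ bus stops along its main road, and
that each of its $n$ residents approves the sites within walking
distance. If $\ell\cdot n/k$ residents agree on $\ell$ sites, then they
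form an \emph{$\ell$-cohesive group}, and they may reasonably ask to have
$\ell$ stops within reach, at least on average. It is not always possible
to grant all such requests. Still, the preferences are so simple that one
would expect to be able to tell efficiently when it is. We show that this
is not so, unless $\p=\np$.

Requests of this kind are captured by the \emph{proportionality degree}
(PD) \citep{SF17,Aziz18,Sko21}. A committee has PD $f$ if the members of
each $\ell$-cohesive group approve at least $f(\ell)$ winners on average.
A committee with PD $\ell-1$ always exists and can be found in polynomial
time \citep{Aziz18}, but for larger functions existence depends on the
election. \citet{JF22} called the existence question \pdc{} and proved
that it is $\np$-hard and $\conp$-hard. Recently, \citet{AT26} showed
that it is $\np^{\np}$-complete, already for the \emph{perfect} PD
$f(\ell)=\ell$, also known as average justified representation.

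This settles the complexity class for unrestricted elections, but it says
nothing about elections like the one in our town. The standard
one-dimensional models are the candidate interval (CI) and voter interval
(VI) domains of \citet{EL15}, and many hard problems become easy there.
Thiele rules can be computed in polynomial time for CI \citep{PL20} and
for VI elections \citep{MS26,ALSV26}, and so can the smallest quota for
which justified representation is attainable \citep{BF25}. \citet{JF22}
showed that on both domains the PD of a given committee can be verified
efficiently, and left \pdc{} on these domains open. They also left open
the case where $f(1)$ is a constant between $0$ and $1$, even for
unrestricted elections.

We answer both questions. In doing so, we strengthen their $\np$-hardness
theorem with respect to the domain, the class of functions, and the
accuracy required of a solution:
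\begin{enumerate}
\item For CI elections, \pdc{} is $\np$-hard for \emph{every} fixed $f$
  such that $f(\ell)>\ell-1$ for some $\ell$
  (Theorem~\ref{thm:dichotomy}). This includes all positive constant
  functions. For every other $f$ the answer is always ``yes.''
\item For the perfect PD, the problem is $\np$-complete even for
  elections that are both CI and VI (Theorem~\ref{thm:proper}).
\item For every fixed $\eps\in(0,1)$, it is $\np$-hard to distinguish CI
  elections that admit the perfect PD from those that do not admit even
  PD $\ell-1+\eps$ (Theorem~\ref{thm:gap}). This is tight: for CI and for
  VI elections, whenever PD $f$ is attainable, we find a committee with
  PD $f-1$ in polynomial time (Theorem~\ref{thm:round}).
\end{enumerate}
We also show that for VI elections the problem is in $\p$ if $f\le1$
(Theorem~\ref{thm:vi}). So, unless $\p=\np$, the first result does not
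carry over to that domain.

\section{Preliminaries}

We write $[t]$ for $\{1,\dots,t\}$. In an election $E=(C,V)$, each voter
$v\in V$ approves a possibly empty set $A(v)\subseteq C$ of candidates.
Her \emph{satisfaction} with $W\subseteq C$ is $|A(v)\cap W|$. The
\emph{supporters} of a candidate are the voters who approve it, and the
\emph{common candidates} of a group are those approved by all its
members.

\paragraph{Proportionality Degree.}
Let $n=|V|$ and let $k\le|C|$ be the committee size. A group of voters is
\emph{$\ell$-cohesive}, where $\ell\ge1$ is an integer, if it has at least
$\ell n/k$ members and at least $\ell$ common candidates. A size-$k$
committee has \emph{PD $f$} if, for all $\ell\in[k]$, each $\ell$-cohesive
group has average satisfaction at least $f(\ell)$. Removing a most
satisfied member does not increase the average, so it suffices to check
groups of size exactly $\lceil\ell n/k\rceil$.

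\begin{definition}[\citealp{JF22}]
The input of \pdc{} is an election $E$, a committee size $k$, and rational
numbers $f(1),\dots,f(k)$. The question is whether some size-$k$ committee
has PD $f$.
\end{definition}

We write $f$-\pdc{} if $f\colon\mathbb N\to\mathbb Q$ is fixed in advance,
and \textsc{Perfect-PD-Committee} if $f(\ell)=\ell$.

\paragraph{Structured Preferences.}
An election is \emph{CI} if the candidates can be ordered so that each
approval set is an interval. It is \emph{VI} if the voters can be ordered
so that the supporters of each candidate form an interval. Such orders can
be found in polynomial time \citep{EL15}. We call a CI election
\emph{proper} if its nonempty approval intervals can be listed so that
both their left and their right endpoints are nondecreasing. A proper
election is also VI, because the intervals that start no later than a
given candidate form a prefix of the list, and those that end no earlier
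form a suffix.

\paragraph{Verifying the PD.}
We use the following observation of \citet{JF22}. In a CI election, let an
\emph{$\ell$-pool} be the set of all voters who approve $\ell$ given
consecutive candidates. In a VI election, let it be an interval of voters
whose first and last members share at least $\ell$ candidates. In both
cases there are polynomially many pools, and a nonempty group has at least
$\ell$ common candidates if and only if it lies in an $\ell$-pool. So,
given a rational number for each voter, we can find an $\ell$-cohesive
group with the lowest average by sorting each pool. In particular, \pdc{}
is in $\np$ on both domains.

\section{Choosing the Quota Freely}

In our reductions it is convenient to set the quota $n/k$ independently of
the committee size. \citet{AT26} also pass through a problem with a free
quota. We need a version that preserves the domain and works for all
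relevant PD functions.

\begin{definition}
A \emph{quota instance} $(E,K,q)$ consists of an election $E=(C,V)$ and
positive integers $K\le|C|$ and $q$, written in unary. Its committees have
size $K$, and its $\ell$-cohesive groups are those with at least $\ell q$
members and at least $\ell$ common candidates. The PD is defined with
respect to these groups, for all $\ell\ge1$.
\end{definition}

We call $f$ \emph{nontrivial} if $f(\ell)>\ell-1$ for some $\ell$. The
\emph{parameters} of such a function are
\[
 \lambda=\min\{\ell: f(\ell)>\ell-1\},\qquad
 h=\lceil f(\lambda)\rceil\ge\lambda,\qquad
 \delta=f(\lambda)-(h-1)\in(0,1].
\]
The next proof uses slightly overlapping cohesive groups, as do the known
examples of elections without a perfect PD \citep{Aziz18,JF22}.

\begin{lemma}\label{lem:pad}
Fix integers $h\ge\lambda\ge1$. Given a quota instance $(E,K,q)$, we can
compute in polynomial time an election $E'$ and a committee size $k$ with
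the following property. For every nontrivial $f$ whose parameters are
$\lambda$, $h$, and some $\delta>h/q$, election $E'$ has a size-$k$
committee with PD $f$ if and only if $(E,K,q)$ has a committee with PD
$f$. If $E$ is CI or proper, then so is $E'$.
\end{lemma}

\begin{proof}
A \emph{gadget} has two disjoint sets of $h$ new candidates and
$2\lambda q-1$ new voters. The first $\lambda q$ voters approve the first
set and the last $\lambda q$ approve the second, so one voter approves
both. Let $n$ be the number of voters in $E$. We append $g=\max(0,n-qK)$
gadgets to $E$ and set $k=K+2hg$. There are now $n+g(2\lambda q-1)\le qk$
voters, and we add voters with empty approval sets until there are exactly
$qk$. This preserves being CI and being proper. The quota of the resulting
election $E'$ is $q$, and each of its cohesive groups lies within $E$ or
within one gadget.

If one of the two sets of a gadget is not fully elected, then its
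supporters are a $\lambda$-cohesive group with average satisfaction at
most $h-1+h/(\lambda q)<f(\lambda)$. If both are fully elected, then each
voter of the gadget has satisfaction at least $h$. This is enough, because
the gadget has $\ell$-cohesive groups only for $\ell\le\lambda$. Thus the
size-$k$ committees with PD $f$ are exactly those that consist of all the
gadget candidates and a committee with PD $f$ for $(E,K,q)$.
\end{proof}

All our reductions use \emph{guards}, that is, groups of identical voters
whose role is to secure seats for a set of candidates. If $\ell q$ voters
approve exactly a set $S$, where $|S|\ge\ell$, then every committee with
PD $f$ contains at least $\lceil f(\ell)\rceil$ members of $S$.

\section{Attaining a Given PD Exactly}

We first classify all fixed PD functions for CI elections. Then we turn to
elections that are both CI and VI.

\subsection{A Dichotomy for CI Elections}

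\begin{theorem}\label{thm:dichotomy}
Let $f\colon\mathbb N\to\mathbb Q$. If $f(\ell)\le\ell-1$ for all $\ell$,
then every instance of $f$-\pdc{} is a ``yes''-instance. Otherwise,
$f$-\pdc{} restricted to CI elections is $\np$-hard, and it is
$\np$-complete if $f(\ell)$ is computable in time polynomial in $\ell$.
\end{theorem}

The reduction has a block of candidates for each vertex of a graph and a
test for each edge. On a line, a voter who links a vertex to its test also
takes part in all the tests in between. We arrange that this interference
depends only on the number of selected vertices, and we bound that number
by a test on the opposite side.

\begin{proof}
The first claim is due to \citet{Aziz18}, and we have already discussed
membership in $\np$. Let $f$ be nontrivial, with parameters
$\lambda,h,\delta$. We reduce from \textsc{Vertex-Cover} \citep{GJ79}:
given a graph with vertex set $[p]$ and edges $e_1,\dots,e_r$, and an
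integer $t\in[p]$, we ask if some set of at most $t$ vertices meets all
the edges. By Lemma~\ref{lem:pad}, it suffices to build an equivalent CI
quota instance with $q>h/\delta$.

\step{Candidates}
From left to right, the candidates form the sets
\[
 T_0,\;F_0,\;B_1,\dots,B_p,\;F_1,\;T_1,\;F_2,\;T_2,\;\dots,\;F_r,\;T_r.
\]
Each \emph{test block} $T_j$ has $h$ candidates, each \emph{vertex block}
$B_i$ has $h+1$ candidates, and each $F_j$ consists of four \emph{fixed
blocks} of $h$ candidates. We set $K=hp+4h(r+1)+(h-1)(r+1)$. A committee
is \emph{regular} if it has $h-1$ members in each test block and $h$
members in each other block. For a regular committee, let $y_i=1$ if the
first candidate of $B_i$ is not elected, and $y_i=0$ otherwise. Every
$y\in\{0,1\}^p$ arises in this way.

\step{Signal voters}
For each $i\in[p]$, one signal voter approves everything from the start of
$T_0$ to the first candidate of $B_i$. Next, for $j\in[r]$, let
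$d_{ij}=r-j+1$ if $i\in e_j$ and $d_{ij}=r-j$ otherwise, and let
$d_{i,r+1}=0$. For $i\in[p]$ and $j\in[r]$, there are
$d_{ij}-d_{i,j+1}\ge0$ signal voters who approve everything from the
second candidate of $B_i$ to the end of $T_j$. So exactly $d_{ij}$ signal
voters start in $B_i$ and approve $T_j$.

Let $S_j(W)$ be the sum of $|(A(v)\cap W)\setminus T_j|$ over the signal
voters $v$ who approve $T_j$. For regular $W$ we have
\[
 S_0(W)=\kappa_0-\sum_i y_i,\qquad
 S_j(W)=\kappa_j+(r-j)\sum_i y_i+\sum_{i\in e_j}y_i\quad(j\in[r]),
\]
where $\kappa_j\ge0$ is the value at $y=0$. Note that $\kappa_0\ge p$. We
define the nonnegative thresholds $\theta_0=\kappa_0-t$ and
$\theta_j=\kappa_j+(r-j)t+1$ for $j\in[r]$.

\step{Remaining voters}
Let $s$ be the number of signal voters and $m$ the number of candidates.
Let $q$ be the least integer such that $q\ge2sm+4$ and $\delta q$ is an
integer larger than $h$ and than all the $\theta_j$. It is polynomially
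bounded. Each fixed block and each vertex block gets $\lambda q$ guards,
who approve exactly this block.

For $j=0,\dots,r$, we write $\delta\lambda q-\theta_j$ as a sum of at most
$q/4+1$ numbers from $[4h]$, which is possible as $\delta\lambda\le h$.
For each summand $x$, we add a \emph{tuning voter} who approves $T_j$ and
the $x$ candidates of $F_j$ nearest to $T_j$. Since $s+q/4+1<q$, fewer
than $q$ voters approve $T_j$ so far. We add voters who approve exactly
$T_j$ until the set $N_j$ of its supporters has size $\lambda q$. The
election is CI, and each candidate has fewer than $(\lambda+1)q$
supporters.

\step{Correctness}
Each $N_j$ is $\lambda$-cohesive. If $F_j\subseteq W$, then its total
satisfaction is
$\lambda q|W\cap T_j|+\delta\lambda q-\theta_j+S_j(W)$. In that case its
average satisfaction is at least $f(\lambda)$ if and only if
\begin{equation}\label{eq:test}
 \lambda q\bigl(|W\cap T_j|-(h-1)\bigr)+S_j(W)\ge\theta_j .
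\end{equation}

Suppose that $W$ has PD $f$. Due to the guards, it has at least $h$
members in each fixed block and each vertex block. As $S_j(W)\le sm<q$ and
$\theta_j\ge0$, inequality~\eqref{eq:test} gives $|W\cap T_j|\ge h-1$. By
the choice of $K$, committee $W$ is regular, and so
$S_j(W)\ge\theta_j$ for all $j$. For $j=0$ this means $\sum_iy_i\le t$.
For $j\in[r]$ it then implies $\sum_{i\in e_j}y_i\ge1$. Hence $y$
describes a vertex cover of size at most $t$.

Conversely, extend a vertex cover to size exactly $t$ and let $W$ be a
corresponding regular committee. It satisfies~\eqref{eq:test} for all $j$.
There are no $\ell$-cohesive groups with $\ell>\lambda$. Every voter
approves a whole block, so her satisfaction is at least
$h-1\ge f(\ell)$ for all $\ell<\lambda$. Finally, a $\lambda$-cohesive
group with a common candidate in $T_j$ equals $N_j$. Any other
$\lambda$-cohesive group consists of guards, tuning voters, and signal
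voters, all of whom have satisfaction at least $h$. So $W$ has PD $f$.
\end{proof}

\subsection{Elections That Are Both CI and VI}

The above proof relies on nested approval intervals, which we now have to
avoid. Instead, we exploit the fact that the perfect PD imposes many
constraints on a single pool: its $\ell q$ least satisfied voters need
total satisfaction $\ell^2q$, for each $\ell$ up to the number of common
candidates. We can control the ranking of the voters by satisfaction
almost independently of their order on the line.

\begin{theorem}\label{thm:proper}
\textsc{Perfect-PD-Committee} is $\np$-complete for proper elections and,
hence, for elections that are both CI and VI.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition} \citep{GJ79}. We are given, in unary,
positive integers $a_1,\dots,a_p$ and $B$, where $p=3s$, $\sum_ia_i=sB$,
and $B/4<a_i<B/2$. We ask if the numbers can be split into $s$ bins with
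sum $B$ each. By Lemma~\ref{lem:pad}, it suffices to build an equivalent
proper quota instance with $q\ge2$. Let
\[
 N=ps,\qquad r=p+N,\qquad Y=2rN,\qquad F=3Y,\qquad q=r(2sB+N).
\]

\step{Candidates and guards}
From left to right, the candidates form the sets $C_L,D_L,C_M,D_R,C_R$,
where $|C_L|=|C_R|=2F+2r$ and $|D_L|=|D_R|=F+r$. The set $C_M$ consists of
$N$ \emph{segments} of $2r+1$ candidates, one for each pair
$(i,j)\in[p]\times[s]$. We set $K=|C_L|+Y+|C_R|$. There are $|C_L|q$
guards who approve exactly $C_L$, $Yq$ guards who approve exactly $C_M$,
and $|C_R|q$ guards who approve exactly $C_R$. A committee is
\emph{regular} if it consists of $C_L$, $C_R$, and $Y$ members of $C_M$.
Every committee with the perfect PD is regular.

\step{Cuts and equations}
A \emph{cut} $\gamma$ separates the first $\gamma$ candidates of $C_M$
from the others. We use the cuts $\beta_t=t(2r+1)$, for $t=0,\dots,N$, and
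we set $P(\beta_t)=2rt$. If the $t$-th segment belongs to $(i,j)$, then we
also use the cut $\gamma_{ij}=\beta_{t-1}+1$, and we set
$P(\gamma_{ij})=P(\beta_{t-1})$. For a regular committee, let $z(\gamma)$
be the number of its members among the first $\gamma$ candidates of $C_M$,
minus $P(\gamma)$. Then $z(\beta_0)=z(\beta_N)=0$.

We form two lists of at most $r$ equations each, ordered as written:
\begin{align*}
 \text{left list:}&\quad
   \sum_{j}a_i\,z(\gamma_{ij})=a_i\ \ (i\in[p]),
   &&\text{then}\quad z(\beta_t)=0\ \ (t\in[N-1]);\\
 \text{right list:}&\quad
   \sum_{t\in[N-1]}z(\beta_t)=0,
   &&\text{then}\quad \sum_{i}a_i\,z(\gamma_{ij})=B\ \ (j\in[s]).
\end{align*}
Adding up either list gives the same equation.

Some regular committee satisfies both lists if and only if the required
partition exists. Indeed, if all $z(\beta_t)$ vanish, then
$z(\gamma_{ij})$ is $1$ if the first candidate of segment $(i,j)$ is
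elected, and $0$ otherwise. The remaining equations then say that putting
$a_i$ in bin $j$ whenever $z(\gamma_{ij})=1$ gives a valid partition.
Conversely, given a partition, we omit the last candidate of segment
$(i,j)$ if $a_i$ is in bin $j$, and the first one otherwise.

\step{Left and right voters}
A \emph{left voter with cut $\gamma$ and value $\sigma$} approves the last
$\sigma-P(\gamma)$ candidates of $C_L$, all of $D_L$, and the part of
$C_M$ before the cut. A \emph{right voter with cut $\gamma$ and value
$\sigma$} approves the part of $C_M$ after the cut, all of $D_R$, and the
first $\sigma-Y+P(\gamma)$ candidates of $C_R$. All values will lie
between $F$ and $2F+2r$, so these numbers of candidates are positive and
at most $2F+2r$. With a regular committee, the left voter has satisfaction
$\sigma+z(\gamma)$ and the right one has $\sigma-z(\gamma)$.

On each side there are $Fq$ \emph{base voters} with value $F$. The left
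ones have cut $\beta_N$ and the right ones have cut $\beta_0$. Further,
let $\sum_\gamma\alpha_\gamma z(\gamma)=b$ be the $\rho$-th equation of
either list, and let $\sigma_\rho=2(F+\rho)-1$. On the corresponding side
we create \emph{class $\rho$}, which consists of $q$ voters:
\begin{enumerate}
\item for each $\gamma$, there are $\rho\alpha_\gamma$ voters with cut
  $\gamma$ and value $\sigma_\rho$;
\item there are $\rho b$ voters with cut $\beta_N$, whose value is
  $\sigma_\rho-1$ on the left and $\sigma_\rho+1$ on the right;
\item the remaining voters have cut $\beta_N$ and value $\sigma_\rho$.
\end{enumerate}
This is possible because $b+\sum_\gamma\alpha_\gamma\le2sB+N$. Let
$e_\rho$ and $e'_\rho$ denote the value of
$\sum_\gamma\alpha_\gamma z(\gamma)-b$ for the $\rho$-th left and right
equation, respectively. With a regular committee, class $\rho$ has total
satisfaction $q\sigma_\rho+\rho e_\rho$ on the left and
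$q\sigma_\rho-\rho e'_\rho$ on the right. Hence the base voters and the
first $u$ classes of the left and of the right side have total
satisfaction, respectively,
\begin{equation}\label{eq:prefix}
 (F+u)^2q+\sum_{\rho\le u}\rho e_\rho
 \qquad\text{and}\qquad
 (F+u)^2q-\sum_{\rho\le u}\rho e'_\rho .
\end{equation}

\step{The election is proper}
Consider two voters of the same side, with cuts $\gamma<\gamma'$ and
values $\sigma$ and $\sigma'$. We claim that
\[
 \sigma-P(\gamma)\ge\sigma'-P(\gamma')\ \text{ on the left},\qquad
 \sigma+P(\gamma)\le\sigma'+P(\gamma')\ \text{ on the right}.
\]
This holds if one of them is a base voter, since base voters have the
lowest value, and they have the last cut on the left and the first cut on
the right. The values of the other voters differ by at most $2r$, so the
claim also holds if $P(\gamma')\ge P(\gamma)+2r$. In the remaining case,
$\gamma=\beta_t$ for some $t\in[N-1]$ and $\gamma'=\beta_t+1$. Then the
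order of the equations gives $\sigma>\sigma'$ on the left and
$\sigma<\sigma'$ on the right, as required.

By the claim, the voters of each side can be listed so that both endpoints
of their intervals are nondecreasing. This property is kept if we list the
guards of $C_L$, the left voters, the guards of $C_M$, the right voters,
and the guards of $C_R$, in this order.

\step{From a committee to a partition}
Consider a committee with the perfect PD. The left base voters and the
first $u$ left classes all approve $D_L$, so they form an
$(F+u)$-cohesive group. By~\eqref{eq:prefix}, all the sums
$Q_u=\sum_{\rho\le u}\rho e_\rho$ are nonnegative. If $w$ is the length of
the left list, then summation by parts gives
\[
 \sum_{\rho=1}^{w}e_\rho
 =\sum_{u=1}^{w-1}\Bigl(\frac1u-\frac1{u+1}\Bigr)Q_u+\frac{Q_w}{w}\ge0,
\]
with equality only if all $Q_u$, and hence all $e_\rho$, are zero. In the
same way $\sum_\rho e'_\rho\le0$, with equality only if all $e'_\rho$ are
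zero. But both lists add up to the same equation, so
$\sum_\rho e_\rho=\sum_\rho e'_\rho$. Thus all the equations hold, and the
partition exists.

\step{From a partition to a committee}
Take a regular committee that satisfies both lists, and let $X$ be an
$\ell$-cohesive group of $\ell q$ voters. If $X$ contains a guard of $C_L$
or $C_R$, then all its common candidates are elected, and each member has
satisfaction at least $\ell$.

Suppose that $X$ consists only of left voters or only of right voters.
Base voters have satisfaction $F$, and the voters of class $\rho$ have
satisfaction between $\sigma_\rho-1$ and $\sigma_\rho+1$. So the case
$\ell\le F$ is clear. For $\ell=F+u$, the base voters and the first $u$
classes are $\ell q$ least satisfied voters of that side, and
by~\eqref{eq:prefix} their total satisfaction is $\ell^2q$.

Otherwise, the common candidates of $X$ lie in $C_M$, so
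$\ell\le Y+N\le F/2$. The $Yq$ guards of $C_M$ have satisfaction $Y$, and
all other members of $X$ have satisfaction at least $F\ge2\ell$. This
suffices if $\ell\le Y$. If $\ell>Y$, then the total satisfaction of $X$
is at least $Y^2q+2\ell(\ell-Y)q=\ell^2q+(\ell-Y)^2q$. So the committee
has the perfect PD.
\end{proof}

\section{Attaining a Given PD Approximately}

The preceding reductions guarantee only a tiny violation in their
``no''-instances. One could thus hope to get close to the perfect PD
whenever it is attainable. For CI elections, we show that it is hard to
gain any constant over the universal guarantee of $\ell-1$.

\begin{theorem}\label{thm:gap}
For every fixed $\eps\in(0,1)$, given a CI election and a committee size,
it is $\np$-hard to distinguish the case where some committee has PD
$f(\ell)=\ell$ from the case where no committee has PD
$f_\eps(\ell)=\ell-1+\eps$.
\end{theorem}

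We use the following consequence of the main theorem of \citet{DGKR05}.
For every constant $\Gamma>1$ there is a constant $R\ge3$ such that, given
a hypergraph whose edges have size $R$ and an integer $t$, it is
$\np$-hard to distinguish the case where some vertex cover has size at
most $t$ from the case where each has size greater than $\Gamma t$.

We represent an edge by $R$ adjacent intervals of candidates, one for each
of its vertices. Each interval would like an extra seat, but only $R-1$
extra seats are available. The supporters of the remaining interval have
to make up for the missing seat through voters who also approve the block
of the corresponding vertex. The intervals have the form $(x,2x]$. With
this choice, voters who merely pass over an interval are about twice as
satisfied as its own supporters, and so they cause no violation there.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
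We may assume that $\eps$ is rational. Let $R$ be the constant for
$\Gamma=4/\eps$. Consider a hypergraph with vertex set $[p]$ and $r\ge2$
edges, and let $t\in[p]$. By adding isolated vertices, we ensure that
$p\ge4/\eps$.

It suffices to build a CI quota instance with quota $1$. Indeed, we can
then replace each voter by $q>1/\eps$ copies and set the quota to $q$.
This does not change the PDs of any committee, because the $\ell q$ least
satisfied voters who approve $\ell$ given candidates can be taken to be
all the copies of $\ell$ original voters. After that,
Lemma~\ref{lem:pad} with $\lambda=h=1$ applies to $f$ and $f_\eps$
simultaneously.

\step{Tests and parameters}
We name the edges $r,r+1,\dots,2r-1$. The \emph{tests} of edge $e$ are the
integers $e,2e,\dots,2^{R-1}e$. As $2^ie\in[2^ir,2^{i+1}r)$, all the
numbers $2^ie$ with $i\ge0$ are distinct. We match the tests of each edge
with its vertices, and write $\nu(j)$ for the vertex of test $j$. Let
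$T=2^Rr(p+1)$ and $U=2^RrT$, let $M$ be the least multiple of $2p$ with
$M\ge8U/\eps$, and let
\[
 \Delta=(p+1)M,\qquad F=5pM-\frac{(p+1)M}{2}+\frac{tM}{p}.
\]
For a test $j$, let $a_j=j\Delta$ if $j<2r$ and $a_j=j\Delta-1$ otherwise,
and let $b_j=j(p+1)-1$. Then
\begin{equation}\label{eq:ab}
 b_jM\le a_j\le(b_j+1)M\qquad\text{and}\qquad p\le b_j\le T .
\end{equation}

\step{Candidates}
From left to right, the candidates form the sets
\[
 L,\;D,\;B_1,\dots,B_p,\;Z_2,\;Z_3,\;\dots,\;Z_{2^{R+1}r}.
\]
Here $|L|=F$ and $|D|=pM$. Each \emph{block} $B_u$ consists of a left half
and a right half, with $M$ candidates each. Each \emph{cell} $Z_i$ starts
with $\Delta$ \emph{ordinary} candidates. If $2r\le i\le2^Rr$, then they
are followed by $T$ \emph{spare} candidates and the cell is \emph{open}.
The other cells have no spare candidates and are \emph{closed}. There are
at most $U$ spare candidates in total. The committee size $K$ is $F+pM$
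plus the number of ordinary candidates.

For a test $j$, let $H_j=Z_{j+1}\cup\dots\cup Z_{2j}$. This set has
$j\Delta$ ordinary candidates and, as $r\le j<2^Rr$, it includes an open
cell. For each edge $e$, the sets $H_j$ of its tests partition
$Z_{e+1}\cup\dots\cup Z_{2^Re}$, and this union includes all open cells.

\step{Voters}
There are four kinds of voters:
\begin{enumerate}
\item \emph{Guards.} The set $L$ has $F$ guards, each block has $M$
  guards, and each closed cell has $\Delta$ guards. They approve exactly
  their set.
\item \emph{Counters.} For each $u\in[p]$, there are $5M$ counters who
  approve everything from the start of $L$ to the end of the left half of
  $B_u$.
\item \emph{Test voters.} Each test $j$ has $a_j$ test voters, who approve
  exactly $H_j$.
\item \emph{Signal voters.} Each test $j$ has $b_j$ signal voters. With
  $u=\nu(j)$, they approve everything from the start of the right half of
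  $B_u$ to the $G_j$-th ordinary candidate of the election, where
  $G_j=2a_j+b_j-(p-u+1)M$.
\end{enumerate}
We have $(2j-1)\Delta<G_j\le2j\Delta$. Since the cells are numbered from
$2$, the signal voters of test $j$ end at an ordinary candidate of
$Z_{2j+1}$. In particular, they approve all of $H_j$. There are at most
$RrT\le U$ signal voters. The election is CI and, as $R$ is a constant, it
has polynomial size.

For a committee $W$, let $y_u$ be the number of its members in the right
half of $B_u$.

\step{From a committee with PD $f_\eps$ to a cover}
Suppose that $W$ has PD $f_\eps$, and note that
$\lceil f_\eps(\ell)\rceil=\ell$. Due to the guards and the test voters,
$W$ includes $L$ and all closed cells, it has at least $M$ members in each
block, and $|W\cap H_j|\ge a_j$ for each test $j$. Let
\[
 \sigma=|W\cap(D\cup B_1\cup\dots\cup B_p)|-pM\ge0 .
\]
The number of seats left for the cells is the number of ordinary
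candidates minus $\sigma$. So, summing over the tests $j$ of any one edge,
\[
 \sum_j|W\cap H_j|=\sum_jj\Delta-\sigma=\sum_ja_j+(R-1)-\sigma .
\]
It follows that $\sigma\le R-1$ and that each edge has a test $j$ with
$|W\cap H_j|=a_j$.

Fix such a test. Write $a=a_j$, $b=b_j$, and $u=\nu(j)$, and let $S$ be
the satisfaction of its signal voters. Since $|H_j|\ge j\Delta+T\ge a+b$,
its test voters and signal voters together form an $(a+b)$-cohesive group.
Thus $a^2+bS\ge(a+b)(a+b-1+\eps)$, that is,
\[
 S\ge2a+b-(1-\eps)(a/b+1).
\]
On the other hand,
\[
 S\le y_u+(p-u)M+\sigma+G_j+U=2a+b-M+y_u+\sigma+U .
\]
By~\eqref{eq:ab}, we have $a/b\le M+M/p\le M+\eps M/4$. Also,
$1+\sigma+U\le2U\le\eps M/4$. Hence
\[
 y_u\ge M-(1-\eps)(a/b+1)-\sigma-U
    \ge\eps M-\eps M/4-(1+\sigma+U)\ge\eps M/2 .
\]
So the vertices $u$ with $y_u\ge\eps M/2$ form a vertex cover.

To bound its size, note that all $5pM$ counters approve $L\cup D$, which
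has at least $5pM$ candidates. So their average satisfaction is at least
$5pM-1$. A counter for $u$ has satisfaction at most $F+uM+\sigma-y_u$. By
the choice of $F$, the average of these bounds is
$5pM+\sigma+(tM-\sum_uy_u)/p$. Thus
$\sum_uy_u\le tM+p(\sigma+1)\le tM+pR\le2tM$, and our cover has at most
$4t/\eps=\Gamma t$ vertices.

\step{From a cover to a committee}
Now suppose that there is a vertex cover of size at most $t$, and extend
it to size exactly $t$. We elect $L$, the right halves of the blocks of
the vertices in the cover, the left halves of the other blocks, and all
ordinary candidates. Then, for each edge $e$, we pick a test $2^ie$ whose
vertex is in the cover. For each $j\in\{2e,4e,\dots,2^ie\}$ (there is none
if $i=0$), we replace the first candidate of $Z_{j+1}$ by a spare
candidate of $Z_j$. Both of these cells are open, as $2r\le j<2^Rr$. Let
$W$ be the resulting committee.

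The replacement at $j$ moves one seat from $H_j$ to $H_{j/2}$. Every other
set $H_{j'}$, and the interval of every signal voter, contains both of the
exchanged candidates or neither. So the test voters of each test $j$ have
satisfaction $a_j+z_j$, where $z_j=0$ if $j$ was picked and $z_j=1$
otherwise. Its signal voters have satisfaction
\[
 S_j=2a_j+b_j-M+y_{\nu(j)}\ge a_j+1 .
\]
Moreover,
\begin{equation}\label{eq:or}
 z_j=1\quad\text{or}\quad y_{\nu(j)}=M\qquad\text{for each test }j .
\end{equation}
A counter for $u$ has satisfaction $F+uM-y_u\in[F,F+pM]$. The average over
all counters is exactly $5pM$, so each of them has satisfaction between
$4pM$ and $6pM$. In particular, every voter other than a guard has
satisfaction at least $2pM$.

\step{The committee has the perfect PD}
Suppose not. Let $\ell$ be the least number such that some group $X$ of
$\ell$ voters has at least $\ell$ common candidates and total satisfaction
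below $\ell^2$. Then:
\begin{enumerate}
\item[(a)] some member of $X$ has satisfaction below $\ell$;
\item[(b)] every member of $X$ has satisfaction below $2\ell$.
\end{enumerate}
Property (b) is clear for $\ell=1$. For $\ell>1$, removing a voter with
satisfaction at least $2\ell$ would leave a total below $(\ell-1)^2$,
against the choice of $\ell$.

By (a), some common candidate of $X$ is not elected, so $X$ has no guard
of $L$ or of a closed cell. If it has a guard of a block, then
$\ell\le2M$, and by (b) it consists only of guards of that block. Then
$\ell\le M$, which contradicts (a). So $X$ has no guards, and (a) gives
$\ell>2pM$.

A counter shares at most $2pM$ candidates with a test voter or a signal
voter. So if $X$ has a counter, then it consists only of counters, and
$4pM<\ell\le5pM$. Its total satisfaction is then at least
\[
 (5pM)^2-(5pM-\ell)\cdot6pM\ge(5pM)^2-(5pM-\ell)(5pM+\ell)=\ell^2,
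\]
a contradiction. So $X$ consists of test voters and signal voters. As
$\ell>U$, it has a test voter.

Hence the common candidates of $X$ lie in cells other than $Z_2$, and at
most $U$ of them are not elected. A signal voter in $X$ additionally
approves the fully elected cell $Z_2$, so her satisfaction is at least
$\ell-U+\Delta\ge\ell$. Thus the voter given by (a) is a test voter, say
of test $j$, and
\[
 j\Delta\le a_j+1\le\ell\le|H_j|\le j\Delta+U .
\]
So all but at most $U<\Delta$ members of $H_j$ are common candidates of
$X$. In particular, $X$ has common candidates both in $Z_{j+1}$ and in
$Z_{2j}$. This rules out the test voters of all other tests, as well as
the signal voters of tests $j'<j$. The signal voters of tests $j'>j$ are
ruled out by (b), because
\[
 S_{j'}\ge2(j+1)\Delta-2-M\ge2(j\Delta+U)\ge2\ell .
\]

Therefore $X$ consists of voters of test $j$, and $\ell=a_j+d$ with
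$1\le d\le b_j$. At least $d$ of its members are signal voters, so its
total satisfaction is at least
\[
 a_j(a_j+z_j)+dS_j
 =\ell^2+d(b_j-d)+a_jz_j-d\bigl(M-y_{\nu(j)}\bigr).
\]
By~\eqref{eq:or}, and since $dM\le b_jM\le a_j$, this is at least
$\ell^2$. This contradiction shows that $W$ has the perfect PD.
\end{proof}

Since the PD of a committee in a CI election can be verified in polynomial
time, we also get hardness of the search problem.

\begin{corollary}\label{cor:search}
Let $\eps\in(0,1)$. Unless $\p=\np$, no polynomial-time algorithm finds a
committee with PD $\ell-1+\eps$ in every CI election that admits the
perfect PD.
\end{corollary}

\section{Polynomial-Time Algorithms}

In this section we show two ways in which our hardness results cannot be
extended, unless $\p=\np$.

\subsection{Losing at Most One}

For the perfect PD, the algorithm of \citet{Aziz18} loses at most $1$. On
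our domains the same loss is achievable for every PD function. We solve a
linear relaxation and round it using total unimodularity, a tool that
\citet{PL20} applied to computing voting rules in structured elections.

\begin{theorem}\label{thm:round}
There is a polynomial-time algorithm that, given an instance $(E,k,f)$ of
\pdc{} where $E$ is CI or VI, either correctly reports that no size-$k$
committee has PD $f$, or outputs a size-$k$ committee that gives each
$\ell$-cohesive group average satisfaction greater than $f(\ell)-1$.
\end{theorem}

\begin{proof}
For $x\in[0,1]^C$, let $s_v(x)=\sum_{c\in A(v)}x_c$. We look for $x$ such
that $\sum_cx_c=k$ and $\sum_{v\in X}s_v(x)\ge f(\ell)|X|$ for each $\ell$
and each $\ell$-cohesive group $X$. Sorting the pools finds a violated
constraint if there is one, so the ellipsoid method solves this system in
polynomial time \citep{Sch86}. If it is infeasible, then no committee has
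PD $f$.

Otherwise, let $x^*$ be a solution. We minimize $\sum_cx_c$ over all
$x\in[0,1]^C$ such that $s_v(x)\ge\lfloor s_v(x^*)\rfloor$ for each voter
$v$. The optimum is at most $k$. The constraint matrix has consecutive
ones in its rows (for CI) or in its columns (for VI), so it is totally
unimodular, and we can compute an integral optimum \citep{Sch86}. We
extend the corresponding set of candidates to size $k$. Each voter $v$ now
has satisfaction greater than $s_v(x^*)-1$, and the claim follows.
\end{proof}

By Corollary~\ref{cor:search}, for CI elections the constant $1$ is the
best possible, unless $\p=\np$.

\subsection{Small PD Functions in VI Elections}

By Theorem~\ref{thm:dichotomy}, the function $f(\ell)=1$ is hard for CI
elections. For VI elections it is easy, because a few candidates suffice
to cover any local part of the electorate.

\begin{theorem}\label{thm:vi}
\pdc{} restricted to VI elections and to functions with $f(\ell)\le1$ for
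all $\ell$ is in $\p$.
\end{theorem}

\begin{proof}
We split the ordered voters into intervals $V_1,V_2,\dots$ as follows. Let
$v$ be the first voter after $V_{i-1}$ (for $i=1$, the first voter). If
$A(v)=\emptyset$, then $V_i=\{v\}$. Otherwise, let $c_i\in A(v)$ be a
candidate whose supporters extend furthest to the right, and let $V_i$
range from $v$ to the last supporter of $c_i$. Let $C_i$ be the set of
candidates whose first supporter lies in $V_i$. (Sets with indices out of
range are empty.) By construction, all the supporters of such a candidate
lie in $V_i\cup V_{i+1}$. So each cohesive group lies within two
consecutive intervals.

Call a set $W\subseteq C$, of any size, \emph{good} if it gives each
$\ell$-cohesive group average satisfaction at least $f(\ell)$, where
cohesiveness refers to the given $k$. Supersets of good sets are good, so
it suffices to find a smallest good set $W$ and compare its size with $k$.
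Such a set is the union of the sets $W_i=W\cap C_i$.

We claim that $|W_i|\le4$. Otherwise, replace $W_i$ by those of
$c_{i-1},c_i,c_{i+1},c_{i+2}$ that are defined. Groups disjoint from
$V_i\cup V_{i+1}$ lose nothing. Every other cohesive group lies in
$V_{i-1}\cup\dots\cup V_{i+2}$, so each of its members now has
satisfaction at least $1$. This gives a smaller good set, a contradiction.

Whether the cohesive groups within $V_i\cup V_{i+1}$ are sufficiently
satisfied depends only on $(W_{i-1},W_i,W_{i+1})$. It can be checked in
polynomial time by intersecting the pools with $V_i\cup V_{i+1}$. There
are $O(|C|^4)$ choices for each $W_i$, so dynamic programming over $i$,
with states $(W_{i-1},W_i)$, finds a smallest good set in polynomial time.
\end{proof}

\section{Conclusions and Future Work}

One-dimensional preferences make the proportionality degree easy to
verify, but they do not make it easy to attain. The existence of a
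committee with the perfect PD is $\np$-complete even for elections that
are both CI and VI. For CI elections, every nontrivial fixed function is
hard, and the best constant additive loss achievable in polynomial time is
exactly $1$, unless $\p=\np$. Two questions about VI elections remain. We
have not classified the fixed functions there, which include both easy and
hard ones, and we do not know if a constant loss smaller than $1$ is
achievable in polynomial time.

\end{document}
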